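\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\bn}{\bar\nabla}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Covariant Derivative Makes the Kalman Filter Exact for Rayleigh
Quotients and Dupin Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Kalman filter carries its covariance matrix from one estimate
to the next, which requires a covariant derivative on the state space.
Ollivier's identification of the filter with a natural gradient descent
brings out this choice. We ask when the choice can remove the
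linearization error altogether, so that the fading-memory filter follows
the true mode and Hessian of the log-posterior for all observations.

In dimension at least two, exactness from every initial covariance is
possible precisely when the log-likelihoods are locally ratios of
quadratic forms with a common denominator, and the dynamics preserves this
denominator. Linear Gaussian systems are the case of a denominator of rank
one. For a static, fully observed state, these are also the only models
for which the filter can be made independent of the order of the
observations. With Gaussian noise, every exact filter for a nonlinear
system must use an observed information in place of the Fisher
information.

Conjugate priors allow more examples. For a point of a submanifold
observed in white noise, the Levi-Civita derivative of the Fisher metric
gives an exact filter if and only if the submanifold is locally
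extrinsically symmetric. A hypersurface with constant multiplicities
admits an exact filter if and only if it is Dupin. On a compact
submanifold, exactness rules out spurious local maxima of the likelihood,
and the filter almost surely follows the global maximum forever.
\end{abstract}

\paragraph{Overview.}
Let a state evolve by $\dot s_t=f(s_t,u_t)$ with known inputs $u_t$, and
let the observation at time $t$ have negative log-likelihood $\ell_t(s)$.
The extended Kalman--Bucy filter stores an estimate of the state and an
information matrix $J$, the inverse of the covariance. An observation
displaces the estimate, and $J$ has to be moved along with it.

Ollivier \cite{Oll19} proved that the fading-memory version of this filter
is an online natural gradient descent on the trajectories of the system.
In his formulation $J$ is moved by a covariant derivative $D$. The usual
filter takes the flat derivative of whichever coordinates the system is
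written in. He mentions the Levi-Civita derivative of the Fisher metric as
a canonical alternative, and does not pursue it.

Each $D$ gives a different algorithm, all with the same memory. This
suggests the following question.
\begin{quote}
\emph{For which nonlinear systems is there a covariant derivative that
makes the filter exact?}
\end{quote}
We allow any $D$, with curvature and torsion. We also allow any rule for
the information that an observation adds to $J$, as long as it does not
depend on $J$. The answer depends on the priors to be handled.
\begin{itemize}
\item If every initial covariance is allowed, and the dimension is at
least two, exactness is possible just when the losses are \emph{Rayleigh
quotients} $A/B$ in some local coordinates. Here $A$ and $B$ have degree
at most two, $B$ is the same for all observations, and the dynamics must
preserve $B$ (Thm.~\ref{thm:rayleigh}). For a static, fully observed
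state, the same conclusion follows from a hypothesis that mentions no
posterior: the output should not depend on the order of the observations
(Thm.~\ref{thm:order}).
\item If the state lies on a submanifold $M\subset\R^m$, is observed in
white noise, and has a conjugate prior, then three classes of covariant
derivatives single out three classical families of submanifolds
(Thm.~\ref{thm:sub}). The Levi-Civita derivative corresponds to symmetric
submanifolds. Among hypersurfaces of $\R^m$ or of a sphere with constant
multiplicities, metric derivatives correspond to isoparametric
hypersurfaces, and arbitrary derivatives to Dupin hypersurfaces. A torus
of revolution thus has an exact filter, but not with a metric derivative.
An ellipsoid that is not a sphere has none.
\end{itemize}
Exactness is a local property, yet on a compact submanifold it forces
every local maximum of the likelihood to be global
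(Thm.~\ref{thm:global}). This yields the complete list of compact surfaces
with an exact filter.

We work in continuous time; a discrete observation is processed by
presenting it during one unit of time with the dynamics stopped. As in
\cite{Oll19}, the only process noise is fading memory, $Q_t=\alpha_tP_t$.

\paragraph{Example: total least squares.}
Fitting a hyperplane $y=u^\top\theta$ by orthogonal distances means using
the loss
\[
\ell(\theta)=\frac{(y-u^\top\theta)^2}{2(1+|\theta|^2)}.
\]
Put $b=2\theta/(1+|\theta|^2)$. By Theorem~\ref{thm:rayleigh}, the
recursion
\[
\dot\theta=-J^{-1}\ell',\qquad
\dot J=\ell''+b\,\ell'^\top+\ell'\,b^\top-(b^\top\dot\theta)\,J
\]
follows the minimizer of the cumulated loss exactly, as long as that
minimizer stays finite and nondegenerate. It is an online Newton method
with a correction that costs $O((\dim\theta)^2)$.

\paragraph{Can the natural gradient itself be made exact?}
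With Gaussian noise, only for linear systems (Thm.~\ref{thm:fisher}, under
either of our two nondegeneracy hypotheses). The natural gradient adds the
Fisher information of each observation to $J$. We show that an exact
filter has to add a covariant Hessian of the loss. Nonlinear examples
therefore need a change in this term as well as a suitable $D$.

\paragraph{Related work.}
The exact equation for the mode is Mortensen's \cite{Mor68}. It is not
closed, because the evolution of the Hessian involves third derivatives.
Dropping these gives the second-order filters of \cite{ZTM12,STMA16}. The
filter of \cite{STMA16} depends on a free choice of connection; for a
torsion-free connection and no process noise, it is what we call a Newton
filter. A discrete-time extended Kalman filter for an arbitrary connection
is built in \cite{GGM25}. These filters are derived as approximations. The
group-affine systems of \cite{BB17} have an exact \emph{propagation} of
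the error, but the observation step is still linearized. The Newton
interpretation of the Kalman filter in \cite{HRW12} gives exactness in the
linear case. We know of no earlier description of the models and
connections for which the observation step is exact.

There is a large literature on exact finite-dimensional filters of other
forms, e.g., \cite{Ben81,Dau86}. Our examples are not new as conjugate
families: they include Bingham distributions \cite{Bin74} and the
recursive solution of Wahba's attitude problem \cite{Shu89}. Our point is
to find which families a Kalman recursion can carry. The principle that
order invariance forces an exponential family is the subject of the recent
preprint \cite{OI26}, and the first step of our proof of
Theorem~\ref{thm:order} should be seen as an instance of that principle.

Several geometric ingredients are classical. The third-order equation we
arrive at is that of Gallot and Tanno \cite{Gal79,Tan78}, and we solve it
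with the projective tractor connection \cite{BEG94}.
Proposition~\ref{prop:tanno} is close to the known local characterizations
of the Veronese embedding \cite{LP71,Sas91}; we prove it directly. The use
of circles in the proof of Theorem~\ref{thm:global} follows the idea of
\cite{Tho83}. For Dupin hypersurfaces see \cite{CR85,Cec21}.

\paragraph{Notation conventions.}
The state space $M$ is a connected manifold of dimension $n\geq1$, and all
objects on it are smooth. In a chart, $V'$ is the column of first
derivatives of a function $V$, and $V''$, $V'''$ are the higher
derivatives. A covariant derivative reads $D_va=\partial_va+\Gamma_va$ in
a chart. We write $D=\nabla+S$ if $D_va=\nabla_va+S_va$, and $S(v,a)$ for
$S_va$ when this is symmetric. Derivatives denoted by a nabla are always
torsion-free. We put $\nabla^2V=\nabla\dd V$ and
$\nabla^3V(v,a,b)=(\nabla_v\nabla^2V)(a,b)$.

At a critical point the Hessian of $V$ does not depend on $\nabla$; we
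denote it by $J_V$. A \emph{mode} of $V$ is a critical point with $J_V$
positive definite.

\section{Kalman-Type Filters}

A \emph{model} consists of vector fields $f(\cdot,u)$ on $M$ and of
functions $\ell=\ell_{u,y}$ on $M$, called losses, indexed by the possible
inputs and observations. The model has \emph{Gaussian noise} if
\[
\ell_{u,y}(s)=\tfrac12|y-h(s,u)|^2,\qquad y\in\R^m,
\]
where the noise covariance has been absorbed in $y$ and $h$. The
\emph{data} are piecewise continuous functions $u_t$, $y_t$, together with
a forgetting rate $\alpha_t\geq0$.

\begin{defi}[Kalman-type filter]
A \emph{Kalman-type filter} is given by a covariant derivative $D$ on $M$
and, for each $(u,y)$, a field $j=j_{u,y}$ of symmetric bilinear forms.
Its state is a point $s\in M$ with a positive definite form $J$ on $T_sM$.
In any chart, with $F=\partial f/\partial s$, the state evolves by
\begin{align}
\dot s&=f(s,u)+v,\qquad v=-J^{-1}\ell'(s),\label{eq:s}\\
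\dot J&=-F^\top J-JF-\alpha J+j(s)+\Gamma_v^\top J+J\Gamma_v.\label{eq:J}
\end{align}
\end{defi}

Thus $J$ is carried by the flow along $f$, and by $D$ along the correction
$v$. Both operations are independent of the chart. Two choices of $j$ have
names.

A \emph{natural gradient filter} takes for $j$ the Fisher information.
With Gaussian noise this is $H^\top H$, where $H=\partial h/\partial s$.
This is the continuous-time online natural gradient of \cite{Oll19}, with
$D$ pulled back to trajectories through their value at time $t$. (In the
notation used there, $\gamma_t=\eta_t$ and our $J$ is $J_t/\eta_t$.) For
$\Gamma=0$ and $P=J^{-1}$ one gets the extended Kalman--Bucy filter with
$Q=\alpha P$.

The \emph{Newton filter} of $\nabla$ takes $D=\nabla$ and the observed
information $j=\nabla^2\ell$.

\section{Exact Filtering}

Let $V_t(s)$ be the discounted sum of the prior cost $V_0$ and of all past
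losses, along the trajectory that passes through $s$ at time $t$. Then
$e^{-V_t(s)}$ is the posterior weight of that trajectory, and
\begin{equation}\label{eq:V}
\partial_tV_t+\dd V_t(f)=-\alpha_tV_t+\ell_t.
\end{equation}

\begin{defi}[Conjugate family, exactness]
A \emph{conjugate family} is a finite-dimensional linear space $\W$ of
functions on $M$ that contains the constants and the losses, and is stable
under $V\mapsto\dd V(f(\cdot,u))$ for all $u$. Equation \eqref{eq:V} is
then a linear differential equation in $\W$.

A filter is \emph{exact} on $\W$ if the following holds for all data. Let
$V_0\in\W$, let $s_0$ be a mode of $V_0$, and let $J_0$ be its Hessian.
Then $s_t$ is a mode of $V_t$ with Hessian $J_t$, as long as the solution
of \eqref{eq:s}--\eqref{eq:J} exists.
\end{defi}

We write $\W_p=\{V\in\W:\dd V(p)=0\}$. We shall use either of two
nondegeneracy hypotheses.
\begin{itemize}
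\item[(F)] \emph{Full family.} We have $n\geq2$. At each point, the value,
gradient and second derivative of an element of $\W$ can be prescribed
arbitrarily, and some loss has nonzero differential.
\item[(O)] \emph{Full observation.} At each point $p$, the differentials
of the losses span $T_p^*M$, and $p$ is a mode of some element of $\W$.
\end{itemize}
Under (F) every initialization $(s_0,J_0)$ comes from a prior in $\W$, as
for the linear Kalman filter. The observation may then be a single scalar.
Under (O) the family may be small, and the spanning differentials may come
from different inputs.

\section{Statement of the Classification}

The first result reduces the search over all pairs $(D,j)$ to a linear
condition on a single torsion-free derivative.

\begin{thm}[Criterion for exactness]\label{thm:crit}
Assume \textup{(F)} or \textup{(O)}. The following are equivalent.
\begin{enumerate}
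\item[(i)] Some Kalman-type filter is exact on $\W$.
\item[(ii)] The Newton filter of some $\nabla$ is exact on $\W$.
\item[(iii)] For some $\nabla$, we have $\nabla^3V(p)=0$ for all $p$ and
all $V\in\W_p$.
\end{enumerate}
Any $\nabla$ satisfying \textup{(iii)} works in \textup{(ii)}. The state
$(s_t,J_t)$ of an exact filter determines $V_t$ on all of $M$, up to an
additive constant.
\end{thm}

So an exact filter encodes the whole posterior, although this posterior
need not be Gaussian.

In the next statement we identify a polynomial of degree at most two in
$\theta\in\R^n$ with a quadratic form in $x\in\R^{n+1}$, through
$\theta_i=x_i/x_0$.

\begin{thm}[Exact filters and Rayleigh quotients]\label{thm:rayleigh}
Assume \textup{(F)}. Some Kalman-type filter is exact on $\W$ if and only
if each point has a chart $\theta$ in which
\begin{equation}\label{eq:W}
\W=\{A/B:\ \deg A\leq2\},
\end{equation}
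where $B$ is a polynomial of degree at most two, positive on the chart. In
that case each $f(\cdot,u)$ is induced by a linear system
$\dot x=\Omega_ux$ that preserves the quadratic form $B$.

Conversely, for any $B$, any such dynamics, and any losses of the form
$A/B$, the space \eqref{eq:W} is a conjugate family. With $b=B'/B$, an
exact filter is given by \eqref{eq:s} and
\begin{equation}\label{eq:explicit}
\dot J=-F^\top J-JF-\alpha J+\ell''
+b\,\ell'^\top+\ell'\,b^\top-(b^\top v)\,J.
\end{equation}
\end{thm}

Up to a linear change of $x$, the form $B$ is determined by its rank and
signature. Each dimension therefore has finitely many local geometries.
For $B=x_0^2$ the losses are quadratic, the dynamics is affine, and
\eqref{eq:explicit} is the linear Kalman--Bucy filter. A definite $B$
gives the sphere, with rotations as dynamics, and
$B=x_0^2-x_1^2-\dots-x_n^2$ gives hyperbolic space.

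For $n=3$ and $B=|x|^2$, read $x$ as a unit quaternion. The attitude
kinematics is linear in $x$, and the loss of a noisy measurement of a
rotated vector is a quadratic form in $x$. So for this problem the Newton
filter of the bi-invariant metric on $SO(3)$ is exact, from any initial
covariance.

The next result assumes no conjugate family. Take $f=0$ and $\alpha=0$.
Call a filter \emph{order-independent} if, from any state, presenting two
observations for small durations gives the same result in either order.

\begin{thm}[Order independence]\label{thm:order}
Let $n\geq2$, and assume that the differentials of the losses span each
cotangent space. A Kalman-type filter is order-independent if and only if
each point has a chart in which the losses belong to a family \eqref{eq:W}
on which the filter is exact.
\end{thm}

Finally, the Fisher information reaches none of the nonlinear examples
with Gaussian noise.

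\begin{thm}[Rigidity of the natural gradient]\label{thm:fisher}
Assume Gaussian noise, and \textup{(F)} or \textup{(O)}. If the natural
gradient filter is exact on $\W$ for some $D$, then each point has a chart
in which all the maps $f(\cdot,u)$ and $h(\cdot,u)$ are affine.
\end{thm}

\section{Proof of Theorems~\ref{thm:crit}--\ref{thm:fisher}}

We first turn exactness into a third-order linear equation satisfied by
all of $\W$. We then find the equations of this kind that have as many
solutions as possible. The identities we need on covariant derivatives are
in the Appendix.

\subsection{Exactness as a Third-Order Equation}

\begin{lem}[Pointwise test]\label{lem:test}
Fix any $\bn$. A filter $(D,j)$ is exact on $\W$ if and only if
\begin{equation}\label{eq:test}
j=\bn^2\ell+D_v\bn^2V,\qquad v=-J_V^{-1}\dd\ell,
\end{equation}
at every mode of every $V\in\W$ and for every $(u,y)$.
\end{lem}

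\begin{proof}
By the implicit function theorem, a mode of $V_0$ continues to a mode
$s_t$ of $V_t$. Let $J$ be its Hessian. Differentiating $V_t'(s_t)=0$ and
using \eqref{eq:V} gives \eqref{eq:s}. Differentiating $J=V_t''(s_t)$
gives
\[
\dot J=-F^\top J-JF-\alpha J+\ell''+V'''(v,\cdot,\cdot),
\]
because the terms $V'''(f,\cdot,\cdot)$ cancel and $V'=0$. This agrees
with \eqref{eq:J} if and only if
\[
j=\ell''+V'''(v,\cdot,\cdot)-\Gamma_v^\top J-J\Gamma_v.
\]
If $C$ denotes the Christoffel symbols of $\bn$, then
$\bn^2\ell=\ell''+J(v,C(\cdot,\cdot))$. By \eqref{eq:change}, the last
display is therefore \eqref{eq:test}.

Necessity follows by taking $t=0$ and constant data. Conversely, if
\eqref{eq:test} always holds, the true mode and Hessian solve the filter
equations. By uniqueness they coincide with the state of the filter. They
can be continued as long as the filter can, since $J_t$ remains positive
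definite.
\end{proof}

\begin{prop}[The information term is a Hessian]\label{prop:key}
Assume \textup{(F)} or \textup{(O)}. A filter $(D,j)$ is exact on $\W$ if
and only if there is a $\bn$ such that $j=\bn^2\ell$ for all $(u,y)$, and
\begin{equation}\label{eq:par}
D\bn^2V(p)=0\qquad\text{for all $p$ and all $V\in\W_p$.}
\end{equation}
\end{prop}

\begin{proof}
Sufficiency is clear from Lemma~\ref{lem:test}. Assume exactness, fix an
auxiliary $\tilde\nabla$, and put $\beta(V,v)=D_v\tilde\nabla^2V$. This is
bilinear on $\W_p\times T_pM$. We claim that there is a symmetric bilinear
map $C\colon T_pM\times T_pM\to T_pM$ with
\begin{equation}\label{eq:beta}
\beta(V,v)=J_V(v,C(\cdot,\cdot))\qquad\text{for all $V\in\W_p$ and all $v$.}
\end{equation}

Assume (O). If $J_V>0$, then \eqref{eq:beta} for this one $V$ defines a
map $C_V$. The test \eqref{eq:test} becomes
\begin{equation}\label{eq:C}
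j-\tilde\nabla^2\ell=-\dd\ell\circ C_V.
\end{equation}
The $\dd\ell$ span, so $C_V$ does not depend on $V$. The $V$ with $J_V>0$
form a nonempty open subset of $\W_p$, and \eqref{eq:beta} follows by
linearity.

Assume (F), and pick a loss with $\xi=\dd\ell(p)\neq0$. If $\xi(v)<0$,
there is $V_0\in\W_p$ with $J_{V_0}>0$ and $J_{V_0}v=-\xi$. Let $V\in\W_p$
satisfy $J_Vv=0$. The tests for $V_0$ and $V_0+\varepsilon V$ involve the
same $v$, and their difference gives $\beta(V,v)=0$. Changing the sign of
$v$ if needed, we get
\[
J_Vv=0\ \text{ and }\ \xi(v)\neq0\quad\Longrightarrow\quad\beta(V,v)=0.
\]
In particular $\beta(V,\cdot)$ depends only on $J_V$, which is an
arbitrary symmetric form. Take $J_V=\omega\otimes\omega$ with $\omega$ not
proportional to $\xi$. Then $\beta(V,\cdot)$ vanishes on a dense subset of
$\ker\omega$, hence on $\ker\omega$. Fix $a,b$ and a basis $(e_i)$, and
let $\beta_i(\omega)=\beta(V,e_i)(a,b)$. These quadratic polynomials in
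$\omega$ satisfy $\beta_i\omega_k=\beta_k\omega_i$ for generic $\omega$,
hence identically. Since $n\geq2$, we get
$\beta_i(\omega)=\omega_i\,\omega(C(a,b))$ for a unique vector $C(a,b)$.
This is \eqref{eq:beta} for the forms $\omega\otimes\omega$, which span
all symmetric forms. The claim is proved.

In both cases $V\mapsto\dd V(p)$ is onto for each $p$, so the $\W_p$ form
a vector bundle. Applying \eqref{eq:beta} to a local section with $J_V>0$
shows that $C$ is smooth. Put $\bn=\tilde\nabla+C$. Then \eqref{eq:change}
and \eqref{eq:beta} give \eqref{eq:par}, and \eqref{eq:test} gives
$j=\bn^2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Proposition~\ref{prop:key} gives (iii)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(i) is trivial. Assume (i), take $\bn$ from the
proposition, and write $D=\bn+S$. By \eqref{eq:change} and \eqref{eq:par},
$\bn^3V(v,v,v)=2J_V(S_vv,v)$ at critical points. Put
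\begin{equation}\label{eq:nabla}
\nabla_ab=\bn_ab+\tfrac13(S_ab+S_ba).
\end{equation}
By \eqref{eq:change} again, $\nabla^3V(v,v,v)=0$ at critical points. There
$\nabla^3V$ is fully symmetric by \eqref{eq:ric1}, so it vanishes. This is
(iii).

The linear map $V\mapsto\nabla^3V(p)$ thus vanishes on the kernel of the
surjection $V\mapsto\dd V(p)$. So there is a smooth tensor $T$ such that
every $V\in\W$ satisfies
\begin{equation}\label{eq:pde}
\nabla^3V(a,b,c)=\dd V\bigl(T(a,b,c)\bigr)
\end{equation}
everywhere. Along any curve, \eqref{eq:pde} is a linear differential
equation for $(V,\dd V,\nabla^2V)$. A solution on a connected set is
therefore determined by this triple, its \emph{$2$-jet}, at one point.
This proves the last assertion.
\end{proof}

\subsection{Solving the Third-Order Equation}

\begin{prop}\label{prop:tanno}
Let $n\geq2$. Assume that every $2$-jet at every point is that of a local
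solution of \eqref{eq:pde}. Then the curvature of $\nabla$ is
$R(a,b)c=\rho(b,c)a-\rho(a,c)b$ for a parallel symmetric form $\rho$. Near
each point, the equation
\begin{equation}\label{eq:x}
\nabla^2x+x\rho=0
\end{equation}
has a basis of solutions $x_0,\dots,x_n$ such that
\begin{enumerate}
\item[(a)] the $\theta_i=x_i/x_0$ form a chart in which geodesics are
straight lines;
\item[(b)] the solutions of \eqref{eq:pde} are the quadratic forms in
$x_0,\dots,x_n$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\dd V$ is arbitrary, $T$ is symmetric in its last two arguments,
and \eqref{eq:ric1} gives
\begin{equation}\label{eq:RT}
R(a,b)c=T(b,a,c)-T(a,b,c).
\end{equation}
Put $G=\nabla^2V$. Differentiating \eqref{eq:pde} gives
\[
\nabla^2G(e,a,b,b)=G(e,T(a,b,b))+\dd V((\nabla_eT)(a,b,b)).
\]
Antisymmetrize in $e$ and $a$, use \eqref{eq:ric2} and \eqref{eq:RT}, and
set $e=b$. Since $G$ and $\dd V$ can be chosen independently, we obtain
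\begin{gather}
b\cdot\bigl(3T(a,b,b)-2T(b,a,b)\bigr)=a\cdot T(b,b,b),\label{eq:alg}\\
(\nabla_bT)(a,b,b)=(\nabla_aT)(b,b,b).\label{eq:dif}
\end{gather}
The dot in \eqref{eq:alg} is the product in the symmetric algebra of
$T_pM$, which is a polynomial ring.

Let $b\neq0$. Taking $a$ independent of $b$ in \eqref{eq:alg} shows that
$b$ divides $T(b,b,b)$, say $T(b,b,b)=\lambda(b)b$. Cancelling $b$ gives,
for all $a$,
\[
3T(a,b,b)-2T(b,a,b)=\lambda(b)a.
\]
So $\lambda$ is a quadratic form; write $\lambda(b)=-4\rho(b,b)$.
Differentiating $T(b,b,b)=-4\rho(b,b)b$ with respect to $b$ gives
\[
T(a,b,b)+2T(b,a,b)=-4\rho(b,b)a-8\rho(a,b)b.
\]
Add the last two displays and polarize:
\begin{equation}\label{eq:T}
T(a,b,c)=-2\rho(b,c)a-\rho(a,b)c-\rho(a,c)b.
\end{equation}
With \eqref{eq:RT} this gives the stated curvature.

Put $\sigma_a=\nabla_a\rho$. Equation \eqref{eq:dif} reads
$\sigma_b(b,b)a+\sigma_b(a,b)b=2\sigma_a(b,b)b$. Hence $\sigma_b(b,b)=0$
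and $\sigma_b(a,b)=2\sigma_a(b,b)$. Differentiating the first identity
with respect to $b$ gives $\sigma_a(b,b)+2\sigma_b(a,b)=0$. So
$5\sigma_a(b,b)=0$, and $\rho$ is parallel.

Solutions of \eqref{eq:x} correspond to parallel sections $(x,\omega)$ of
$\R\oplus T^*M$ for the connection
\[
(x,\omega)\mapsto\bigl(\dd x-\omega,\ \nabla\omega+x\rho\bigr).
\]
The first component of its curvature vanishes because $\rho$ is symmetric.
Since $\nabla\rho=0$, the second component, evaluated on $a,b,c$, is
\[
-\omega(R(a,b)c)+\omega(a)\rho(b,c)-\omega(b)\rho(a,c)=0.
\]
So near $p$ there is exactly one solution for each value of
$(x(p),\dd x(p))$. Choose $x_0(p)=1$ and $\dd x_0(p)=0$. For $i\geq1$
choose $x_i(p)=0$, with the $\dd x_i(p)$ forming a basis. Then $\theta$ is
a chart near $p$. Along a geodesic $\gamma$, the vector
$x=(x_0,\dots,x_n)$ satisfies $\ddot x=-\rho(\dot\gamma,\dot\gamma)x$, so
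it stays in a plane through the origin. This proves (a).

If a function $x$ solves \eqref{eq:x}, then
$\nabla^2(x^2)=2\,\dd x\otimes\dd x-2x^2\rho$. One more derivative shows
that $x^2$ solves \eqref{eq:pde} with $T$ given by \eqref{eq:T}. By
polarization so does every quadratic form in the $x_i$. The $2$-jets at
$p$ of $x_0^2$, $x_0x_i$ and $x_ix_k$ span all $2$-jets. As solutions are
determined by their $2$-jet, this proves (b).
\end{proof}

The constant $1$ solves \eqref{eq:pde}, so $1=B(x)$ for a quadratic form
$B$. Any solution can then be written as
\begin{equation}\label{eq:AB}
A(x)=\frac{A(x)}{B(x)}=\frac{A(1,\theta)}{B(1,\theta)},
\qquad B(1,\theta)=x_0^{-2}>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rayleigh}]
Assume that some filter is exact. By (F), $\W$ provides solutions of
\eqref{eq:pde} with all $2$-jets, hence all local solutions. So
\eqref{eq:AB} gives \eqref{eq:W}.

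The derivative $\nabla$ in (iii) is unique. Indeed, if $\nabla+K$ is
another, then \eqref{eq:change} gives $J(K(v,v),v)=0$ for all symmetric
$J$, so $K=0$. The local flow of $f(\cdot,u)$ preserves $\W$. It therefore
preserves $\nabla$, then $\rho$, then equation \eqref{eq:x}. Thus each
$\dd x_i(f)$ solves \eqref{eq:x}, that is, $\dd x(f)=\Omega_ux$ for a
constant matrix $\Omega_u$. Differentiating $B(x)=1$ gives
$B(x,\Omega_ux)=0$. By homogeneity this holds on an open cone, hence for
all $x$.

Conversely, such a vector field sends $A/B$ to $2A(x,\Omega_ux)/B(x)$, so
\eqref{eq:W} is a conjugate family. If $V=A/B$, then $(BV)'''=0$. At a
critical point of $V$, the Leibniz rule gives
\[
V'''(v,v,v)=-3(b^\top v)\,J_V(v,v).
\]
By \eqref{eq:change}, condition (iii) holds for
$\Gamma_va=-\frac12\bigl((b^\top v)a+(b^\top a)v\bigr)$. The Newton filter
of this derivative is \eqref{eq:explicit}, and it is exact by
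Lemma~\ref{lem:test}. Under (F) these local derivatives agree on overlaps,
by uniqueness, so they define an exact filter on $M$.
\end{proof}

\subsection{From Order Independence to Exactness}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
If the filter is exact on \eqref{eq:W}, every state comes from a prior
$V_0$. The function $V_0+t\ell+\tilde t\tilde\ell$ does not depend on the
order of the two observations, so neither does the state.

Conversely, order independence means that the vector fields
\eqref{eq:s}--\eqref{eq:J} attached to the observations commute. Choose
$n$ losses that form a chart $z=(z^1,\dots,z^n)$ on an open set $U$.

\emph{Construction of a prior.} Start from any state $(p,J)$ with
$p\in U$. Follow the fields of these $n$ losses for small times
$c_1,\dots,c_n$ of either sign, and call $(z(c),J(c))$ the result. By
commutation and \eqref{eq:s}, $\partial z/\partial c=-J(c)^{-1}$. So $c$
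is locally a function of $z$ with symmetric Jacobian $-J(c)$. Hence
$c=-V'(z)$ for a function $V$ defined near $p$. The function $V+c^\top z$
has mode $z(c)$ and Hessian $J(c)$.

Now follow the field of any loss $\ell$ for a small time $t$, and call
$(z(c,t),J(c,t))$ the result. By commutation, this is the family obtained
by the same construction from the state $(z(0,t),J(0,t))$. It gives a
function $V_t$ with $V_t'(z(c,t))=-c$. Differentiating in $t$ yields
$\partial_tV_t'=-J\,\partial_tz=\ell'$. So $V_t=V+t\ell$ up to a constant,
and the filter follows the mode and Hessian of $V+c^\top z+t\ell$.

\emph{The prior and the losses solve one linear equation.} Say that a
function \emph{passes at $q$} if $q$ is a mode of it and \eqref{eq:test}
holds there for all losses. We have shown that $V+c^\top z$ passes at
$z(c)$. Repeat the argument of case (O) in Proposition~\ref{prop:key} for
the functions that pass at a point. Equation \eqref{eq:C} defines a tensor
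$C$ common to all of them, and shows that $C$ is smooth on $U$. Then
\eqref{eq:nabla} defines a derivative $\nabla$ on $U$ such that
$\nabla^3$ of a function vanishes wherever that function passes.

Define $T$ on $U$ by $\nabla^3z^i=\dd z^i\circ T$. For $q$ near $p$, the
function $V-V'(q)^\top z$ passes at $q$. Hence $V$ solves \eqref{eq:pde}
near $p$. The function $V+t\ell$ passes at $z(0,t)$, so both sides of
\eqref{eq:pde} vanish for it at that point. Subtracting the equation for
$V$, dividing by $t$, and letting $t\to0$, we see that $\ell$ satisfies
\eqref{eq:pde} at $p$.

As $(p,J)$ was arbitrary, all losses solve \eqref{eq:pde} on $U$. Linear
combinations of $1$, the $z^i$ and the functions $V$ realize all $2$-jets.
By Proposition~\ref{prop:tanno} and \eqref{eq:AB}, the solutions locally
form a family \eqref{eq:W}. Finally, a solution with mode $p$ and Hessian
$J$ coincides near $p$, up to a constant, with the function $V$ built from
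$(p,J)$. So it passes at $p$, and the filter is exact by
Lemma~\ref{lem:test}.
\end{proof}

\subsection{The Fisher Information Forces Linearity}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
By Proposition~\ref{prop:key}, for all $y$ we have
\[
H^\top H=\bn^2\ell=H^\top H-\ip{y-h,\bn^2h}.
\]
So $\bn^2h=0$ for every $u$. Varying $y$ in the loss also shows that
$|h|^2$ and the components of $h$ belong to $\W$.

\emph{Assume \textup{(O)}.} Near a given point, choose $n$ components of
the maps $h(\cdot,u)$ as coordinates $z$. In this chart $\bn$ is the
ordinary derivative, and all the $h(\cdot,u)$ are affine. The space $\W$
contains the affine functions. It also contains a sum of functions $|h|^2$
with positive definite Hessian. After a linear change of $z$ we may assume
$|z|^2\in\W$.

Any $V\in\W$ can be made critical at a given point by subtracting an
affine function. So \eqref{eq:par} says that $V''$ is $D$-parallel. Taking
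$V=|z|^2$ shows that parallel transport is orthogonal. Hence $V''$ has
constant eigenvalues for each $V\in\W$, and
\[
0=\tfrac12\Delta|V''|^2=|V'''|^2+\ip{V'',(\Delta V)''}=|V'''|^2.
\]
Thus $\W$ consists of polynomials of degree at most two.

The components $f^i=\dd z^i(f)$ lie in $\W$. Let $q$ be the homogeneous
quadratic part of $f$. The functions $\ip{z,f}$ and $\dd f^i(f)$ also lie
in $\W$, so their cubic parts vanish: $\ip{z,q(z)}=0$ and
$\dd q_z(q(z))=0$. Differentiating the first identity in the direction
$q(z)$ and using the second gives $|q(z)|^2=0$. So $f$ is affine.

\emph{Assume \textup{(F)}.} Take $\nabla$, $\theta$ and $B$ from the proof
of Theorem~\ref{thm:rayleigh}, and write $D=\nabla+S$ and $\bn=\nabla+C$.
Since $J_V$ is arbitrary, \eqref{eq:par} and \eqref{eq:change} give
$v\cdot C(a,a)+2\,a\cdot S_va=0$ in the symmetric algebra. Taking $v$
independent of $a$ shows that $C(a,a)$ is a multiple of $a$. So $\bn$ has
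the same geodesics as $\nabla$, up to parameterization. These are straight
lines in the chart $\theta$.

Choose $u$ such that $h$ is not constant on the chart. Then $h$ is
nonconstant on an open set of lines. On such a line, $h=h_0+th_1$ with
$h_1\neq0$, where $t$ is the affine parameter of $\bn$. Thus $t$ and $t^2$
are restrictions of elements of $\W$, say $t=A_1/B$ and $t^2=A_2/B$. As
binary forms on the line, $A_1^2=A_2B$. If $B$ had distinct roots there,
it would divide $A_1$, and $t$ would be constant. So the discriminant
$B(x,x)B(\tilde x,\tilde x)-B(x,\tilde x)^2$ vanishes for an open set of
pairs $(x,\tilde x)$, hence for all pairs. Therefore $B$ has rank one.

After a linear change of $x$ we have $B=x_0^2$, and $\W$ consists of the
polynomials of degree at most two. Since $|h|^2\in\W$, each $h$ is affine.
Since $\Omega_u$ preserves $x_0^2$, each $f$ is affine.
\end{proof}

Under (O) the Gaussian assumption cannot be dropped. Consider a static
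full exponential family with its conjugate priors, and let $\bn$ be the
flat derivative in the natural parameters. Then each $\bn^2V$ is a
constant multiple of the Fisher metric. By Proposition~\ref{prop:key}, the
natural gradient filter with the Levi-Civita derivative is exact. It
computes the familiar running average of the sufficient statistics.

\section{Conjugate Priors: Filtering on a Submanifold}

We now give up arbitrary initial covariances. Let $M\subset\R^m$ be a
connected embedded submanifold, and let a fixed point of $M$ be observed
in white noise. Up to a constant the loss is $\frac12|s|^2-\ip{y,s}$. The
smallest conjugate family is
\[
\W=\operatorname{span}\{1,\ s^1,\dots,s^m,\ |s|^2\},
\]
and it satisfies (O). We call $M$ \emph{exactly filterable} if some
Kalman-type filter is exact on $\W$. One may add any dynamics by rigid
motions that preserve $M$: these preserve $\W$, and the test
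\eqref{eq:test} does not involve $f$.

The Fisher metric of this model is the induced metric $g$. From now on
$\nabla$ denotes its Levi-Civita derivative, $\II$ the second fundamental
form, and $\nabla^\perp$ the normal connection. Derivatives of $\II$
always use $\nabla^\perp$ on its values.

We say that $M$ has \emph{regular principal normals} if locally
$TM=\bigoplus E_i$ is a smooth orthogonal sum, with projections $\pi_i$,
and
\[
\II(a,b)=\sum_i\ip{\pi_ia,\pi_ib}\,n_i
\]
for normal fields $n_i$ that are pairwise distinct at each point. This
covers all hypersurfaces of $\R^m$, or of a round sphere, whose principal
curvatures have constant multiplicities. Such an $M$ is \emph{Dupin} if
$\nabla^\perp_vn_i=0$ for all $i$ and all $v\in E_i$. It is
\emph{isoparametric} if $\nabla^\perp n_i=0$ for all $i$. For
hypersurfaces, these conditions say that each principal curvature is
constant along its own curvature surfaces, respectively constant.

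\begin{thm}[Exact filters on submanifolds]\label{thm:sub}
\leavevmode
\begin{enumerate}
\item[(a)] $M$ is exactly filterable if and only if there is a smooth
field of quadratic maps $K\colon TM\to TM$ such that
\begin{equation}\label{eq:K}
\ip{K(v),v}=0,\qquad(\nabla_v\II)(v,v)=\II(K(v),v).
\end{equation}
\item[(b)] A derivative $D$ with $Dg=0$ is part of an exact filter if and
only if $D\II=0$, and then $j=\nabla^2\ell$. In particular, the
Levi-Civita derivative gives an exact filter if and only if $\nabla\II=0$.
\item[(c)] Let $M$ have regular principal normals. Then $M$ is exactly
filterable if and only if it is Dupin. One can take $Dg=0$ if and only if
it is isoparametric.
\item[(d)] A compact surface is exactly filterable if and only if it is a
M\"obius image of a round sphere, of a product of two circles in $\R^4$,
or of the Veronese surface in $\R^5$. The ambient space may be enlarged to
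perform the M\"obius transformation.
\end{enumerate}
\end{thm}

By a theorem of Ferus \cite{Fer80}, $\nabla\II=0$ holds if and only if $M$
is locally extrinsically symmetric, that is, locally invariant under
reflection in each of its normal spaces. Examples are spheres, the matrix
groups $SO(k)$ and $U(k)$, and Grassmannians embedded by orthogonal
projectors. By \cite{OS91}, every orbit of the isotropy representation of
a symmetric space has a metric $D$ with $D\II=0$. So there is an exact
filter for a symmetric matrix with known spectrum observed in white noise.

Exactness only says that the filter follows a \emph{local} minimum of
$V_t$, and only until $J_t$ degenerates. On a compact submanifold both
reservations disappear. By Proposition~\ref{prop:key}, the equations of an
exact filter are affine in $y$. They therefore make sense for white-noise
observations as a Stratonovich equation.

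\begin{thm}[Exact filters are globally exact]\label{thm:global}
Let $M\subset\R^m$ be compact and exactly filterable.
\begin{enumerate}
\item[(a)] For every $V\in\W$, each local minimum is global. The
minimizers form a connected submanifold whose tangent space is the kernel
of the Hessian.
\item[(b)] Let $y_t\,\dd t=s^*\dd t+\dd w_t$, where $s^*\in M$ and $w$ is
a Brownian motion in $\R^m$. Let $\alpha\geq0$ be constant, and let
$V_0=\frac{\tau_0}2|s-s_0|^2$ with any $s_0\in M$ and $\tau_0>0$. Start an
exact filter at $(s_0,\tau_0g)$. Almost surely, its solution exists for
all $t\geq0$, and $s_t$ is at all times the unique global minimizer of
$V_t$.
\end{enumerate}
\end{thm}

The proof shows that all squared distance functions on $M$ are
Morse--Bott. By \cite[Thm.~A]{Wie11} this is equivalent to $M$ being
\emph{taut}, meaning that the nondegenerate ones are perfect Morse
functions. For compact surfaces, tautness is equivalent to exact
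filterability, by the proof of (d) below. In higher dimension we do not
know whether every compact taut submanifold satisfies \eqref{eq:K}.

\section{Proofs for Submanifolds}

Up to a constant, an element of $\W$ is $V=\frac\tau2|s|^2-\ip{z,s}$ with
$\tau\in\R$ and $z\in\R^m$. It is critical at $p$ exactly when
$\nu=z-\tau p$ is normal at $p$. So $\W_p$ is parameterized, up to
constants, by arbitrary pairs $(\tau,\nu)$. On all of $M$ we have
$\nabla^2V=\tau g+\ip{\tau s-z,\II}$. Since $\II$ takes normal values, at
$p$ we get
\begin{equation}\label{eq:subV}
J_V=\tau g-\ip{\nu,\II},\qquad
\nabla^3V(v,\cdot,\cdot)=-\ip{\nu,\nabla_v\II}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sub}, parts \textup{(a)--(c)}]
(a) Every torsion-free derivative can be written $\nabla+C$; put
$K(v)=3C(v,v)$. By \eqref{eq:change}, condition (iii) of
Theorem~\ref{thm:crit} for this derivative reads
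$\nabla^3V(v,v,v)=J_V(K(v),v)$. Insert \eqref{eq:subV}. The terms in
$\tau$ and in $\nu$ give the two equations \eqref{eq:K}.

(b) Write $D=\nabla+S$, where each $S_v$ is skew, and $\bn=\nabla+C$.
Insert \eqref{eq:change} and \eqref{eq:subV} in \eqref{eq:par}. The terms
in $\tau$ give $C=0$. The terms in $\nu$ then give
\[
(\nabla_v\II)(a,b)=\II(S_va,b)+\II(a,S_vb),
\]
which is $D\II=0$. Now apply Proposition~\ref{prop:key}.

(c) Take a local orthonormal frame $(e_\mu)$ adapted to the $E_i$, and
write $n_\mu$ for the principal normal of $e_\mu$. Differentiating
$\II(e_\mu,e_\kappa)=\delta_{\mu\kappa}n_\mu$ gives
\begin{equation}\label{eq:cod}
(\nabla_v\II)(e_\mu,e_\kappa)=\delta_{\mu\kappa}\nabla^\perp_vn_\mu
+\ip{\nabla_ve_\mu,e_\kappa}(n_\mu-n_\kappa).
\end{equation}
If \eqref{eq:K} holds and $v\in E_i$, then
$|v|^2\nabla_v^\perp n_i=\II(K(v),v)=\ip{K(v),v}n_i=0$. So $M$ is Dupin.

Conversely, let $M$ be Dupin. By the Codazzi equation, $\nabla\II$ is
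fully symmetric. By \eqref{eq:cod}, its components vanish when all three
indices belong to the same $E_i$. Any other component has two indices
$\mu,\kappa$ in different $E_i$, and is a smooth multiple of
$n_\mu-n_\kappa$. So there are smooth $1$-forms $\lambda_{\mu\kappa}$ with
\[
(\nabla_v\II)(v,v)=\sum_{\mu,\kappa}\lambda_{\mu\kappa}(v)\,
v_\mu v_\kappa\,(n_\mu-n_\kappa).
\]
Then $K(v)=\sum\lambda_{\mu\kappa}(v)(v_\kappa e_\mu-v_\mu e_\kappa)$
solves \eqref{eq:K} locally. These equations are affine in $K$, so a
partition of unity gives a global solution.

Suppose $Dg=0$ and $D\II=0$. Then the relation
$\II(a,\cdot)=\ip{a,\cdot}n$ is preserved when $a$ is transported by $D$
and $n$ by $\nabla^\perp$. So the parallel transport of $n_i$ remains a
principal normal, and it equals $n_i$ by continuity. Thus $M$ is
isoparametric. Conversely, $D_va=\sum_i\pi_i\nabla_v(\pi_ia)$ makes $g$
and all the $\pi_i$ parallel. If the $n_i$ are parallel, it makes $\II$
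parallel too.
\end{proof}

The global statements rest on the following consequence of
\eqref{eq:pde}.

\begin{lem}[Degenerate critical points come in families]\label{lem:bott}
Let $V$ solve \eqref{eq:pde} for some torsion-free derivative. Then $V$ is
Morse--Bott: near each critical point, the critical set is a submanifold
whose tangent space is $\ker J_V$.
\end{lem}

\begin{proof}
Let $p$ be critical and $v\in\ker J_V$. Let $\gamma$ be the geodesic of
the given derivative that starts from $p$ with velocity $v$. By
\eqref{eq:pde}, the covector $\omega(t)=\dd V(\gamma(t))$ satisfies the
linear equation $\ddot\omega=\omega\circ T(\dot\gamma,\dot\gamma,\cdot)$,
where the dots on $\omega$ are covariant derivatives. Also $\omega(0)=0$
and $\dot\omega(0)=J_Vv=0$. So $\omega$ vanishes identically.

Thus, near $p$, the critical set contains the submanifold
$\exp_p(\ker J_V)$, of dimension $k=\dim\ker J_V$. On the other hand,
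$n-k$ of the equations $V'=0$ have independent differentials at $p$. So
the critical set is locally contained in a submanifold of dimension $k$.
The two submanifolds coincide near $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(a) First let $V\in\W$ be a Morse function, and let $p$ be a critical
point of index one. Let $-\lambda$ be the negative eigenvalue of $J_V$
with respect to $g$. The function $V+\frac\lambda2|s-p|^2$ lies in $\W$,
is critical at $p$, and has a Hessian with one-dimensional kernel there.
By Lemma~\ref{lem:bott} and compactness, its critical component through
$p$ is a circle. The function is constant on this circle, so $V<V(p)$ on
the circle minus $p$.

The circle is tangent at $p$ to the negative eigenvector of $J_V$. It
therefore joins the two descending branches at $p$ inside $\{V<V(p)\}$.
Now, as the level rises, components of the sublevel sets are created at
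local minima, and can merge only at critical points of index one. We have
just seen that they never merge. Since $M$ is connected, $V$ has exactly
one local minimum.

Let $V\in\W$ be arbitrary, and let $N$ be a critical component that
contains a local minimum. The Hessian has constant rank along $N$, so it
is positive definite transversally to $N$. Hence $N$ has arbitrarily small
compact neighborhoods on whose boundary $V>V|_N$. If there were two such
components, every element of $\W$ close to $V$ would have two local
minima. This is impossible, since $V+\ip{z,s}$ is Morse for almost all $z$
by Sard's theorem.

(b) Up to a constant, $V_t=\frac{\tau_t}2|s-\bar y_t|^2$, where
\begin{equation}\label{eq:ybar}
\dot\tau_t=1-\alpha\tau_t,\qquad
\dd\bar y_t=\tau_t^{-1}(y_t-\bar y_t)\,\dd t,\qquad \bar y_0=s_0.
\end{equation}
Let $Z\subset\R^m$ be the closed set of those $\bar y$ for which the
minimizer of $|s-\bar y|^2$ on $M$ is degenerate or not unique. Note that
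$s_0\notin Z$. Outside $Z$, the minimizer and its Hessian are smooth
functions of $(\tau,\bar y)$. Exactness for constant observations says
that this map sends the vector field \eqref{eq:ybar} to that of the
filter, for each $y$. Both fields are affine in $y$. By the Stratonovich
chain rule, the minimizer and its Hessian solve the stochastic filter
equation until $\bar y_t$ hits $Z$. It remains to show that this almost
surely never happens.

Cover $M$ by countably many charts, and consider the countably many
hypersurfaces $\Sigma\subset M$ on which one coordinate takes a fixed
rational value. Let $\bar y\in Z$. By (a), its set of minimizers is a
manifold of positive dimension, so it meets some $\Sigma$ at a point $p$.
There $g-\ip{\bar y-p,\II}$ is positive semidefinite and singular. Hence
\[
\bar y=p+e/k(p,e),
\]
where $e$ is a unit normal to $M$ at $p$, and $k(p,e)>0$ is the largest
eigenvalue of $\ip{e,\II}$. The pairs $(p,e)$ with $p\in\Sigma$ form a
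manifold of dimension $(n-1)+(m-n-1)=m-2$, and $k$ is locally Lipschitz.
So $Z$ is covered by countably many compact sets of finite
$(m-2)$-dimensional Hausdorff measure.

For $m\geq3$ such sets have zero Newtonian capacity
\cite[Thm.~8.7]{Mat95}, and for $m=2$ they are finite. In both cases,
Brownian motion almost surely avoids them at all positive times
\cite[Ch.~8]{MP10}. By Girsanov's theorem, on each bounded time interval
the law of $\bar y$ is absolutely continuous with respect to that of
$s_0+\int_0^t\tau_r^{-1}\dd w_r$. The latter is a time-changed Brownian
motion. So $\bar y_t$ almost surely never hits $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}, part \textup{(d)}]
Let $M$ be a compact, exactly filterable surface. Apply
Theorem~\ref{thm:global}(a) to $\pm|s-y|^2$. Every Morse function of the
form $|s-y|^2$ then has exactly one local minimum and one local maximum.
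For a surface this is tautness. The compact taut surfaces are the M\"obius
images of the three listed surfaces, by Banchoff's theorem \cite{Ban70},
\cite[Ch.~2]{CR85}.

Conversely, the three surfaces have $\nabla\II=0$, so they are exactly
filterable by (b). We check that this property is M\"obius invariant.
Similarities and enlargements of the ambient space leave $\W$ unchanged.
The inversion $s\mapsto s/|s|^2$, with $0\notin M$, replaces $\W$ by
$\W/\phi$, where $\phi=|s|^2\in\W$.

Let $\tilde\nabla$ satisfy (iii) for $\W$, and let $U=V/\phi$ be critical
at $p$, with $V\in\W$. Subtracting a multiple of $\phi$ from $V$, we may
assume $U(p)=0$. Then $V=\phi U$ is critical at $p$, and there
\[
0=\tilde\nabla^3V(v,v,v)
=\phi\,\tilde\nabla^3U(v,v,v)+3\,\dd\phi(v)\,J_U(v,v).
\]
By \eqref{eq:change}, the derivative $\tilde\nabla+C$ with
$C(v,v)=-\dd\phi(v)\,v/\phi$ satisfies (iii) for $\W/\phi$.
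\end{proof}

\appendix

\section{Appendix: Identities for Covariant Derivatives}

Let $\nabla$ be torsion-free, with curvature
$R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$. For a function $V$ and a
field $G$ of bilinear forms, the Ricci identities are
\begin{align}
\nabla^3V(a,b,c)-\nabla^3V(b,a,c)&=-\dd V(R(a,b)c),\label{eq:ric1}\\
\nabla^2G(e,a,b,c)-\nabla^2G(a,e,b,c)
&=-G(R(e,a)b,c)-G(b,R(e,a)c).\label{eq:ric2}
\end{align}

Let $D=\nabla+S$ and $\bn=\nabla+C$, with $C$ symmetric. Then
$\bn^2V=\nabla^2V-\dd V\circ C$. Apply $D_v$ and evaluate at a critical
point of $V$. This gives
\begin{multline}\label{eq:change}
(D_v\bn^2V)(a,b)=\nabla^3V(v,a,b)-J_V(v,C(a,b))\\
-J_V(S_va,b)-J_V(a,S_vb).
\end{multline}
In particular, $\bn^3V(v,v,v)=\nabla^3V(v,v,v)-3J_V(C(v,v),v)$ at a
critical point.

{\small
\begin{thebibliography}{STMA16}

\bibitem[Ban70]{Ban70} T.~Banchoff. The spherical two-piece property and
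tight surfaces in spheres. \emph{J. Differential Geom.} 4, 1970.

\bibitem[BB17]{BB17} A.~Barrau and S.~Bonnabel. The invariant extended
Kalman filter as a stable observer. \emph{IEEE Trans. Automat. Control}
62, 2017.

\bibitem[BEG94]{BEG94} T.~Bailey, M.~Eastwood and A.~R.~Gover. Thomas's
structure bundle for conformal, projective and related structures.
\emph{Rocky Mountain J. Math.} 24, 1994.

\bibitem[Ben81]{Ben81} V.~Bene\v s. Exact finite-dimensional filters for
certain diffusions with nonlinear drift. \emph{Stochastics} 5, 1981.

\bibitem[Bin74]{Bin74} C.~Bingham. An antipodally symmetric distribution
on the sphere. \emph{Ann. Statist.} 2, 1974.

\bibitem[Cec21]{Cec21} T.~Cecil. Compact Dupin hypersurfaces.
arXiv:2101.05316, 2021.

\bibitem[CR85]{CR85} T.~Cecil and P.~Ryan. \emph{Tight and Taut Immersions
of Manifolds}. Pitman, 1985.

\bibitem[Dau86]{Dau86} F.~Daum. Exact finite-dimensional nonlinear
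filters. \emph{IEEE Trans. Automat. Control} 31, 1986.

\bibitem[Fer80]{Fer80} D.~Ferus. Symmetric submanifolds of Euclidean
space. \emph{Math. Ann.} 247, 1980.

\bibitem[Gal79]{Gal79} S.~Gallot. \'Equations diff\'erentielles
caract\'eristiques de la sph\`ere. \emph{Ann. Sci. \'Ecole Norm. Sup.} 12,
1979.

\bibitem[GGM25]{GGM25} Y.~Ge, P.~van Goor and R.~Mahony. The geometry of
extended Kalman filters on manifolds with affine connection.
arXiv:2506.05728, 2025.

\bibitem[HRW12]{HRW12} J.~Humpherys, P.~Redd and J.~West. A fresh look at
the Kalman filter. \emph{SIAM Review} 54, 2012.

\bibitem[LP71]{LP71} J.~Little and W.~Pohl. On tight immersions of maximal
codimension. \emph{Invent. Math.} 13, 1971.

\bibitem[Mat95]{Mat95} P.~Mattila. \emph{Geometry of Sets and Measures in
Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Mor68]{Mor68} R.~Mortensen. Maximum-likelihood recursive
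nonlinear filtering. \emph{J. Optim. Theory Appl.} 2, 1968.

\bibitem[MP10]{MP10} P.~M\"orters and Y.~Peres. \emph{Brownian Motion}.
Cambridge University Press, 2010.

\bibitem[OI26]{OI26} Order-invariant online learning forces an exponential
family. Preprint, arXiv:2612.28764, 2026.

\bibitem[Oll19]{Oll19} Y.~Ollivier. The extended Kalman filter is a
natural gradient descent in trajectory space. arXiv:1901.00696, 2019.

\bibitem[OS91]{OS91} C.~Olmos and C.~S\'anchez. A geometric
characterization of the orbits of $s$-representations. \emph{J. Reine
Angew. Math.} 420, 1991.

\bibitem[Sas91]{Sas91} T.~Sasaki. On the Veronese embedding and related
system of differential equations. In \emph{Global Differential Geometry
and Global Analysis}, Lecture Notes in Math. 1481, 1991.

\bibitem[Shu89]{Shu89} M.~Shuster. A simple Kalman filter and smoother for
spacecraft attitude. \emph{J. Astronaut. Sci.} 37, 1989.

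\bibitem[STMA16]{STMA16} A.~Saccon, J.~Trumpf, R.~Mahony and A.~P.~Aguiar.
Second-order-optimal minimum-energy filters on Lie groups. \emph{IEEE
Trans. Automat. Control} 61, 2016.

\bibitem[Tan78]{Tan78} S.~Tanno. Some differential equations on Riemannian
manifolds. \emph{J. Math. Soc. Japan} 30, 1978.

\bibitem[Tho83]{Tho83} G.~Thorbergsson. Dupin hypersurfaces. \emph{Bull.
London Math. Soc.} 15, 1983.

\bibitem[Wie11]{Wie11} S.~Wiesendorf. Taut submanifolds and foliations.
arXiv:1112.5965, 2011.

\bibitem[ZTM12]{ZTM12} M.~Zamani, J.~Trumpf and R.~Mahony. A second order
minimum-energy filter on the special orthogonal group. In \emph{Proc.
American Control Conference}, 2012.

\end{thebibliography}
}

\end{document}
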